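\documentclass{article}
\usepackage{amsmath,latexsym}
\usepackage{algpseudocode}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{operation}{Operation}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\prob}{P \mid rej, U, r_i \mid C_{\max}(A)+\sum_{J_j\in R} e_j}
\newcommand{\probm}{Pm \mid rej, U, r_i \mid C_{\max}(A)+\sum_{J_j\in R} e_j}
\begin{document}

\title{Simpler approximation algorithms for scheduling with rejection under an energy budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider scheduling $n$ jobs with rejection on $m$ parallel machines that have equal speeds but consume energy at different rates.
The objective is the makespan plus the total rejection penalty, and the energy consumed may not exceed a given budget.
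For $m$ part of the input, Gong and Mumey obtained a $(2+\epsilon)$-approximation algorithm from an enumeration over penalty classes, a linear program, and a PTAS for the problem without rejection.
We give a short, self-contained proof of a stronger statement: a greedy algorithm attains ratio $2$ with $O(n^3(n+m))$ arithmetic operations.
One of our lemmas, combined with an ordering argument known from the problem without rejection, also yields a PTAS.
It subsumes their QPTAS and their PTAS for uniform rates.
For completeness, we include a short FPTAS for fixed $m$.
\end{abstract}

\section{Introduction}

Machines that do the same work at the same speed may differ widely in the energy they draw.
In {\em green manufacturing}, a schedule has to respect an energy budget.
The budget pushes work towards the economical machines, whereas a small makespan calls for an even distribution.

{\em Scheduling with rejection}~\cite{BLM00} gives the scheduler the further option of declining a job at a price.
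Kong et al.~\cite{KSM25} combined the two settings for machines with a common energy consumption rate, and Gong and Mumey~\cite{GM25} allowed the rates to differ.
The purpose of this paper is to show that the main theorem of~\cite{GM25} has an elementary proof.

\subsection{Model}

The input consists of machines $M_1,\ldots,M_m$, listed in order of their energy consumption rates $0\le r_1\le\cdots\le r_m$, a non-empty set of jobs $J=\{J_1,\ldots,J_n\}$, and a budget $U>0$.
Job $J_j$ has processing time $p_j>0$ and rejection penalty $e_j>0$.
All numbers are rational.

A {\em solution} rejects a set $R\subseteq J$ and assigns each job of $A=J\setminus R$ to one machine.
The {\em load} $t_i$ of $M_i$ is the sum of the processing times assigned to it.
The solution has {\em makespan} $\max_i t_i$ and {\em energy} $\sum_i r_it_i$, and it is {\em feasible} if its energy is at most $U$.
Its {\em cost} is the makespan plus $\sum_{J_j\in R}e_j$.
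We seek a feasible solution of minimum cost.
As in~\cite{GM25}, the problem is written $\prob$, with $Pm$ in place of $P$ when $m$ is a constant.

An {\em $\alpha$-approximation algorithm} finds, in polynomial time, a feasible solution whose cost is within a factor $\alpha$ of the minimum.
A {\em PTAS} provides a $(1+\epsilon)$-approximation algorithm for each fixed $\epsilon>0$.
It is an {\em EPTAS} if the degree of the polynomial does not depend on $\epsilon$, and an {\em FPTAS} if the time is also polynomial in $1/\epsilon$.
A {\em QPTAS} is defined like a PTAS but may take quasi-polynomial time.

\subsection{Literature review for related problems}

Without rejection and without a budget, the problem is $P\mid\mid C_{\max}$, which is strongly NP-hard and has a PTAS by Hochbaum and Shmoys~\cite{HS87}.
With rejection alone, Bartal et al.~\cite{BLM00} gave a PTAS, and Kones and Levin~\cite{KL19} an EPTAS.

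With the budget alone, Li et al.~\cite{LZL16} gave a $2$-approximation algorithm and solved the preemptive case.
Jiang et al.~\cite{JTL23} lowered the ratio to $(\sqrt{33}+1)/4$, and Li and Ou~\cite{LO24} found a PTAS.
Recently, Wei Li~\cite{Li26} obtained a PTAS for more general assignment costs, again without rejection.
It is a dynamic program over schedules that hand out the jobs of each size class to the machines in a fixed order.

With both features, Kong et al.~\cite{KSM25} achieved ratio $2$ for uniform rates.
Gong and Mumey~\cite{GM25} proved four theorems: a $(2+\epsilon)$-approximation for arbitrary rates, a QPTAS for arbitrary rates, a PTAS for uniform rates, and an FPTAS for fixed $m$.
They asked for a PTAS for arbitrary rates.\footnote{We refer throughout to the July 2025 preprint of~\cite{GM25}. We have not seen the version dated 2026 that is cited in~\cite{Li26}. We know~\cite{KSM25} only from its description in~\cite{GM25}, and its rule for choosing the rejected jobs may resemble ours.}
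The first theorem is their main result, and theirs is the only proof of it that we know.
It groups the jobs of large penalty into geometric classes and guesses how many jobs of each class are rejected.
It then guesses the approximate total penalty of the other rejected jobs and rounds a basic solution of a linear program.
Finally, it schedules the accepted jobs with the PTAS of~\cite{LO24}.

\subsection{Our results}

Theorem~\ref{thm:two} gives a $2$-approximation algorithm for $\prob$ that uses $O(n^3(n+m))$ arithmetic operations.
This implies Theorem~1 of~\cite{GM25} for all $\epsilon$ at once.
The proof consists of three short lemmas and needs no job classes, no linear programming and no external subroutine.
If jobs could be split, greedy rules would do: reject the jobs with the least penalty per unit of time, and fill the cheapest machines first.
Keeping the jobs whole costs one extra penalty and one extra job per machine, but no extra energy.
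The first loss is charged to the optimal total penalty and the second to the optimal makespan.

Theorem~\ref{thm:ptas} gives a self-contained PTAS for the same problem.
It implies Theorems~1--3 of~\cite{GM25} and answers the question raised there.
Theorem~\ref{thm:fptas} reproves their FPTAS for fixed $m$ by a standard argument.

The ingredients have the following origins.
Lemma~\ref{lem:cut} is a variant of the greedy filling in~\cite[Lemma~2]{GM25} and of the cumulative rule for small jobs in~\cite{Li26}.
Lemma~\ref{lem:reject} is the classical ratio argument for the knapsack problem~\cite{Dan57}, applied after guessing the same two thresholds as~\cite{GM25}.
Lemma~\ref{lem:profile} is an easy form of the preemptive problem of~\cite{LZL16}.
Lemma~\ref{lem:order} is essentially the ordering argument of~\cite{Li26} for our cost function.
What the PTAS adds is that the order can be fixed before the accepted set is known, so that one dynamic program can reject and schedule together.
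Rounding the times while keeping the costs exact is a standard device; see~\cite{ABK01}.

Section~2 contains the notation and a lemma used by both main algorithms.
Section~3 presents the $2$-approximation, and a reader interested only in the main theorem of~\cite{GM25} may stop there.
Sections~4 and~5 present the PTAS and the FPTAS, and Section~6 concludes.

\section{Preliminaries}

For $S\subseteq J$, let $P(S)$ and $p_{\max}(S)$ be the sum and the maximum of the processing times in $S$, and let $E(S)$ and $e_{\max}(S)$ be the sum and the maximum of the penalties.
All four are $0$ for $S=\emptyset$.
Rejecting every job is feasible, so an optimal solution exists.
Fix one, with accepted set $A^*$, rejected set $R^*$, schedule $\pi^*$, makespan $C^*$ and cost $Z^*=C^*+E(R^*)$.
Put
\begin{equation}
\label{eq:thresholds}
p^*=p_{\max}(A^*)\le C^*
\qquad\mbox{and}\qquad
e^*=e_{\max}(R^*)\le E(R^*).
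\end{equation}

The following operation turns target loads into a schedule.

\begin{operation}
\label{op:cut}
The input is a list $A$ of jobs and numbers $x_1,\ldots,x_m\ge0$ with $\sum_i x_i=P(A)$.
Partition $[0,P(A))$ into consecutive left-closed, right-open intervals in two ways: into intervals $I_1,\ldots,I_m$ of lengths $x_1,\ldots,x_m$, and into one interval $[s_j,s_j+p_j)$ for each job $J_j\in A$, in list order.
Assign $J_j$ to the machine $M_i$ with $s_j\in I_i$.
\end{operation}

\begin{lemma}
\label{lem:cut}
In the schedule built by Operation~\ref{op:cut}, the machine indices are non-decreasing along the list, the load of $M_i$ is at most $x_i+p_{\max}(A)$, and the energy is at most $\sum_i r_ix_i$.
\end{lemma}
\begin{proof}
The first claim holds because $s_j$ increases along the list.
The intervals of the jobs on $M_i$ are disjoint, begin in $I_i$, and end at most $p_{\max}(A)$ beyond it, which gives the second claim.
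For the third, let $\rho(t)=r_i$ for $t\in I_i$.
Since $\rho$ is non-decreasing, the energy is
\[
\sum_{J_j\in A}\rho(s_j)\,p_j
\le\sum_{J_j\in A}\int_{s_j}^{s_j+p_j}\rho(t)\,dt
=\int_0^{P(A)}\rho(t)\,dt
=\sum_{i=1}^m r_ix_i .
\]
\end{proof}

\section{A $2$-approximation for $\prob$}

\subsection{Choosing the rejected jobs}

Index the jobs so that $e_1/p_1\le\cdots\le e_n/p_n$.
For thresholds $p,e\ge0$ and $k\in\{0,\ldots,n\}$, let
\[
R(p,e,k)=\{J_j: p_j>p\}\cup\{J_j: j\le k \mbox{ and } e_j\le e\}.
\]

\begin{lemma}
\label{lem:reject}
For some $k$, the set $R=R(p^*,e^*,k)$ satisfies $P(R)\ge P(R^*)$ and $E(R)\le E(R^*)+e^*$.
\end{lemma}
\begin{proof}
Write $R_k=R(p^*,e^*,k)$.
By the definitions of $p^*$ and $e^*$, we have $R_0\subseteq R^*\subseteq R_n$.
Hence there is a least $k$ with $P(R_k)\ge P(R^*)$.
If $k=0$, then $E(R_k)\le E(R^*)$ and we are done.

Otherwise let $S=R_{k-1}$ and $\lambda=e_k/p_k$.
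A job $J_j\in S\setminus R^*$ is not in $R_0$, so $j<k$ and $e_j\le\lambda p_j$.
A job $J_j\in R^*\setminus S$ has $e_j\le e^*$, so $j\ge k$ and $e_j\ge\lambda p_j$.
Therefore
\[
E(S)-E(R^*)=E(S\setminus R^*)-E(R^*\setminus S)\le\lambda\bigl(P(S)-P(R^*)\bigr)<0 .
\]
Finally, $R_k$ arises from $S$ by adding one job, whose penalty is at most $e^*$.
\end{proof}

\subsection{Choosing the target loads}

\begin{definition}
A {\em profile} for a number $W\ge0$ is a non-negative vector $(x_1,\ldots,x_m)$ with $\sum_i x_i=W$ and $\sum_i r_ix_i\le U$.
Its {\em height} is $\max_i x_i$.
\end{definition}

\begin{lemma}
\label{lem:profile}
With $O(m)$ arithmetic operations, one can find a profile for $W$ of minimum height or decide that $W$ has no profile.
\end{lemma}
\begin{proof}
Given a profile of height $T$, redistribute $W$ by filling $M_1,M_2,\ldots$ in turn up to level $T$.
This only moves load to machines of smaller index, so the energy does not increase.
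For some $\ell\in\{1,\ldots,m\}$, the result is $(T,\ldots,T,W-(\ell-1)T,0,\ldots,0)$ with $\ell-1$ leading entries $T$, where
\[
0\le W-(\ell-1)T\le T
\qquad\mbox{and}\qquad
T\sum_{i<\ell}r_i+r_\ell\bigl(W-(\ell-1)T\bigr)\le U .
\]
Conversely, any pair $(\ell,T)$ satisfying these inequalities gives a profile of height at most $T$.
For each $\ell$ we have three linear inequalities in the single unknown $T$.
Given the prefix sums of the rates, their least solution, if any, is found in constant time.
Take the best $\ell$.
\end{proof}

\subsection{The complete $2$-approximation algorithm}

\begin{algorithm}[ht]
\caption{{\sc Greedy}}
\label{alg:greedy}
\begin{algorithmic}[1]
\State Sort the jobs by non-decreasing $e_j/p_j$.
\ForAll{$p\in\{0,p_1,\ldots,p_n\}$, $e\in\{0,e_1,\ldots,e_n\}$ and $k\in\{0,\ldots,n\}$}
\State Reject $R(p,e,k)$ and let $A$ be the list of the other jobs.
\State If $P(A)$ has a profile, take one of minimum height, schedule $A$ by Operation~\ref{op:cut}, and record the solution.
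\EndFor
\State Output a recorded solution of least cost.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:two}
Algorithm~\ref{alg:greedy} is a $2$-approximation algorithm for $\prob$, and it uses $O(n^3(n+m))$ arithmetic operations.
\end{theorem}
\begin{proof}
There are at most $(n+1)^3$ iterations, each taking $O(n+m)$ operations.
Every recorded solution is feasible by Lemma~\ref{lem:cut}.

Consider the iteration with $p=p^*$, $e=e^*$ and the $k$ of Lemma~\ref{lem:reject}.
Here $p_{\max}(A)\le p^*$ and $P(A)\le P(A^*)$.
Lowering the loads of $\pi^*$ until they sum to $P(A)$ gives a profile for $P(A)$ of height at most $C^*$.
So a solution is recorded, and its makespan is at most $C^*+p^*$ by Lemma~\ref{lem:cut}.
By Lemma~\ref{lem:reject} and Eq.~(\ref{eq:thresholds}), its cost is at most
\[
(C^*+p^*)+(E(R^*)+e^*)\le 2C^*+2E(R^*)=2Z^* .
\]
\end{proof}

\section{A PTAS for $\prob$}

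This section uses Lemma~\ref{lem:cut} but nothing from Section~3.
Fix a rational $0<\epsilon\le1$ and let $\delta=\epsilon/3$.
As in~\cite{GM25}, we measure jobs against
\[
Q^*=\max\{p^*,e^*\}\le Z^* .
\]
Since $J\ne\emptyset$, this is one of the positive numbers $p_1,\ldots,p_n,e_1,\ldots,e_n$.
The algorithm tries each of them as a guess $Q$, and the definitions below refer to the current guess.

\subsection{Ordered solutions}

Let $h=\lceil\log_{1+\delta}(1/\delta)\rceil$.
Split the jobs into the classes $G_0=\{J_j:p_j\le\delta Q\}$,
\[
G_c=\{J_j:(1+\delta)^{c-1}\delta Q<p_j\le(1+\delta)^c\delta Q\}
\qquad(1\le c\le h),
\]
and a class $G_{h+1}$ of the remaining jobs, all of which are longer than $Q$.
Arrange each class as a list by non-increasing processing time, with ties broken in a fixed way.

\begin{definition}
A solution is {\em ordered} if, along each list $G_c$, the machine indices of the accepted jobs are non-decreasing.
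The rejected jobs may lie anywhere in the lists.
\end{definition}

\begin{lemma}
\label{lem:order}
If $Q=Q^*$, then some feasible ordered solution accepts exactly $A^*$ and has makespan at most $(1+\delta)C^*+\delta Q^*$.
\end{lemma}
\begin{proof}
We rearrange $\pi^*$ one class at a time.
It contains no job of $G_{h+1}$.

For $1\le c\le h$, hand out the jobs of $A^*\cap G_c$ in list order to $M_1,M_2,\ldots$, giving each machine as many of them as it had in $\pi^*$.
The load that the class puts on a machine grows by a factor of at most $1+\delta$.
The same multiset of rates is now matched to the processing times in opposite order, so by the rearrangement inequality the energy does not increase.

For $G_0$, let $x_i$ be the load that this class puts on $M_i$ in $\pi^*$, and apply Operation~\ref{op:cut} to the list $A^*\cap G_0$.
By Lemma~\ref{lem:cut}, the class becomes ordered, the energy does not increase, and each load grows by at most $\delta Q^*$.
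\end{proof}

\subsection{The dynamic program}

We round the objective and leave the energy exact.
Let
\[
\mu=\delta Q/n,\qquad
N=\lfloor n^2/\delta\rfloor,\qquad
\bar p_j=\lfloor p_j/\mu\rfloor,\qquad
\bar e_j=\lfloor e_j/\mu\rfloor .
\]

\begin{definition}
A solution is {\em $(a,b)$-bounded} if the values $\bar p_j$ sum to at most $a$ on every machine, and the values $\bar e_j$ of the rejected jobs sum to at most $b$.
\end{definition}

\begin{lemma}
\label{lem:round}
Let $Q=Q^*$, and let $\sigma$ be a solution of cost $Z$ that accepts exactly $A^*$.
There are $a,b\in\{0,\ldots,N\}$ such that $\sigma$ is $(a,b)$-bounded and every $(a,b)$-bounded solution has cost at most $Z+\delta Q^*$.
\end{lemma}
\begin{proof}
Let $a$ be the largest rounded load of $\sigma$ and $b$ its rounded total penalty.
Both are integers and at most $nQ^*/\mu=n^2/\delta$, and $\mu(a+b)\le Z$.
The cost of any solution is a sum of at most $n$ terms, one for each rejected job and one for each job on a chosen machine of maximum load.
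Rounding a term down to a multiple of $\mu$ loses less than $\mu$.
Hence an $(a,b)$-bounded solution costs at most $\mu(a+b)+n\mu\le Z+\delta Q^*$.
\end{proof}

\begin{lemma}
\label{lem:dp}
Given $a,b\in\{0,\ldots,N\}$, one can find an ordered $(a,b)$-bounded solution of minimum energy, or decide that there is none, with $O(hm(n+1)^{h+2}N^2)$ arithmetic operations.
\end{lemma}
\begin{proof}
We fill the machines one after another while reading the lists from left to right.
Form a directed graph whose nodes are the integer tuples
\[
(i,k_0,\ldots,k_{h+1},u,v),\qquad
1\le i\le m,\quad 0\le k_c\le|G_c|,\quad 0\le u\le a,\quad 0\le v\le b .
\]
Here $M_i$ is the current machine, the first $k_c$ jobs of $G_c$ have been read, $u$ is the rounded load of $M_i$, and $v$ is the rounded penalty paid so far.
There are three kinds of arcs, each present whenever its head is a node.
\begin{itemize}
\item {\em Accept} the next job $J_j$ of some $G_c$: add $1$ to $k_c$ and $\bar p_j$ to $u$. The length is $r_ip_j$.
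\item {\em Reject} the next job $J_j$ of some $G_c$: add $1$ to $k_c$ and $\bar e_j$ to $v$. The length is $0$.
\item {\em Close} $M_i$: add $1$ to $i$ and reset $u$ to $0$. The length is $0$.
\end{itemize}
A path from $(1,0,\ldots,0)$ to a node in which all lists are exhausted describes an ordered $(a,b)$-bounded solution, and the length of the path is its energy.

Conversely, every ordered $(a,b)$-bounded solution is described by such a path.
For $i=1,\ldots,m$, read each list up to its last job on $M_i$, if it has one, and then close $M_i$ if $i<m$.
As the solution is ordered, every job read in round $i$ is either on $M_i$ or rejected.
After round $m$, reject the unread jobs.

So it suffices to find a shortest such path.
The graph is acyclic, because every arc increases $i+\sum_c k_c$.
It has at most $m(n+1)^{h+2}(N+1)^2$ nodes, each of out-degree at most $2h+5$, and the bound follows.
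\end{proof}

\subsection{The complete PTAS}

\begin{algorithm}[ht]
\caption{{\sc Ordered}}
\label{alg:ptas}
\begin{algorithmic}[1]
\ForAll{$Q\in\{p_1,\ldots,p_n,e_1,\ldots,e_n\}$ and $a,b\in\{0,\ldots,N\}$}
\State Compute an ordered $(a,b)$-bounded solution of minimum energy.
\State Record it if it exists and its energy is at most $U$.
\EndFor
\State Output a recorded solution of least cost.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:ptas}
Algorithm~\ref{alg:ptas} is a PTAS for $\prob$.
For $0<\epsilon\le1$, it attains ratio $1+\epsilon$ with $m(n+1)^{O(\epsilon^{-1}\log(2/\epsilon))}$ arithmetic operations.
\end{theorem}
\begin{proof}
The algorithm applies Lemma~\ref{lem:dp} at most $2n(N+1)^2$ times, and $h=O(\epsilon^{-1}\log(2/\epsilon))$.
This gives the running time.
Only feasible solutions are recorded.

Let $Q=Q^*$, let $\sigma$ be the solution of Lemma~\ref{lem:order}, and take $a,b$ for $\sigma$ from Lemma~\ref{lem:round}.
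The solution computed in this iteration uses no more energy than $\sigma$, so it is recorded.
By the two lemmas, its cost is at most
\[
(1+\delta)C^*+\delta Q^*+E(R^*)+\delta Q^*\le(1+3\delta)Z^*=(1+\epsilon)Z^* .
\]
\end{proof}

\section{An FPTAS for $\probm$}

When $m$ is a constant, a node can store all the rounded loads, and the classes are unnecessary.
We keep the rounding of Section~4.2.

\begin{theorem}
\label{thm:fptas}
For every fixed $m$, the problem $\probm$ has an FPTAS.
\end{theorem}
\begin{proof}
For each guess $Q$, form an acyclic graph on the integer tuples $(j,u_1,\ldots,u_m,v)$ with $0\le j\le n$ and all other entries in $\{0,\ldots,N\}$.
An arc from level $j-1$ to level $j$ either adds $\bar p_j$ to some $u_i$ and has length $r_ip_j$, or adds $\bar e_j$ to $v$ and has length $0$.
Compute a shortest path from the zero tuple to every reachable node of level $n$.
Each path describes a solution whose energy is the length of the path.
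Output the cheapest feasible one over all guesses.
The number of operations is polynomial in $n$ and $(N+1)^{m+1}$, hence in $n$ and $1/\epsilon$.

Let $Q=Q^*$ and take $a,b$ for the optimal solution from Lemma~\ref{lem:round}.
The optimal solution is a path to some node of level $n$.
The shortest path to that node describes a solution with no more energy and with the same rounded loads and penalty.
This solution is feasible and $(a,b)$-bounded, so its cost is at most $Z^*+\delta Q^*\le(1+\epsilon)Z^*$.
\end{proof}

\section{Conclusions}

Two greedy rules give ratio $2$ for $\prob$, and a shortest path computation over ordered solutions gives a PTAS.
In both cases the budget is never exceeded, because a job that straddles several machines can be given to the cheapest of them.

The problem contains $P\mid\mid C_{\max}$, so it has no FPTAS for general $m$ unless $\mathrm{P}=\mathrm{NP}$.
We do not know whether it has an EPTAS; our dynamic program keeps one position per class, so its exponent grows with $1/\epsilon$.
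It is also natural to ask how far the arguments extend to machines of different speeds, a setting proposed in~\cite{GM25}.

\begin{thebibliography}{99}

\bibitem{ABK01}
E.~Angel, E.~Bampis and A.~Kononov.
A FPTAS for approximating the unrelated parallel machines scheduling problem with costs.
In {\em Proceedings of the 9th European Symposium on Algorithms}, 2001.

\bibitem{BLM00}
Y.~Bartal, S.~Leonardi, A.~Marchetti-Spaccamela, J.~Sgall and L.~Stougie.
Multiprocessor scheduling with rejection.
{\em SIAM Journal on Discrete Mathematics} 13, 2000.

\bibitem{Dan57}
G.~B. Dantzig.
Discrete-variable extremum problems.
{\em Operations Research} 5, 1957.

\bibitem{GM25}
M.~Gong and B.~Mumey.
Approximation algorithms for scheduling with rejection in green manufacturing.
arXiv preprint, July 2025.

\bibitem{HS87}
D.~S. Hochbaum and D.~B. Shmoys.
Using dual approximation algorithms for scheduling problems: theoretical and practical results.
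{\em Journal of the ACM} 34, 1987.

\bibitem{JTL23}
Y.~Jiang, X.~Tang, K.~Li, T.~C.~E. Cheng and M.~Ji.
Approximation algorithms for bi-objective parallel-machine scheduling in green manufacturing.
{\em Computers \& Industrial Engineering} 176, 2023.

\bibitem{KL19}
I.~Kones and A.~Levin.
A unified framework for designing EPTAS for load balancing on parallel machines.
{\em Algorithmica} 81, 2019. arXiv:1802.09828.

\bibitem{KSM25}
Kong et al.
Work on scheduling with rejection under uniform energy consumption rates, as cited in~\cite{GM25}.

\bibitem{LZL16}
K.~Li, X.~Zhang, J.~Y.-T. Leung and S.-L. Yang.
Parallel machine scheduling problems in green manufacturing industry.
{\em Journal of Manufacturing Systems} 38, 2016.

\bibitem{Li26}
Wei Li.
Approximation algorithms for identical parallel machine scheduling with assignment costs.
arXiv:2610.33666, 2026.

\bibitem{LO24}
W.~Li and J.~Ou.
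Approximation algorithms for scheduling parallel machines with an energy constraint in green manufacturing.
{\em European Journal of Operational Research} 314, 2024.

\end{thebibliography}

\end{document}
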